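# Block Preconditioned SSOR Methods for *H*-Matrices: A Short Proof of a Corrected Comparison Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pu and Wang stated a chain of four inequalities for the spectral radii of block preconditioned SSOR iterations, for an $H$-matrix with unit diagonal, $0<\omega\le1$, and bounded preconditioning parameters $\alpha_i$. We show that the two middle inequalities are false as stated. From one elementary lemma we derive the other two, and the convergence of all four iterations, under the original hypotheses. The same lemma gives the whole chain under an explicit entrywise condition. This condition holds if the diagonal blocks are identity matrices and $0\le\alpha_i\le1$. Exact examples show that this interval cannot be enlarged and that the assumption on the blocks cannot be dropped.

## 1. Introduction

Consider a linear system
$$Ax=b, \tag{1}$$
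with $A=(A_{ij})\in\mathbb C^{n\times n}$ partitioned into $m\times m$ blocks, $m\ge2$, the diagonal blocks being square and nonsingular. Write $A=D-L-U$, where $D$ is block diagonal and $L$, $U$ are strictly block lower and upper triangular. The block SSOR method has iteration matrix
$$\mathscr L_\omega(A)=(D-\omega U)^{-1}D(D-\omega L)^{-1}\big((1-\omega)D+\omega L\big)D^{-1}\big((1-\omega)D+\omega U\big). \tag{2}$$
We denote its spectral radius by $\rho_\omega(A)$. The same notation is used for other matrices, always with the same partition.

Let $|A|$ be the matrix of moduli. The comparison matrix $\langle A\rangle$ has entries $|a_{pp}|$ on the diagonal and $-|a_{pq}|$ off it. Following work of Alanelli and Hadjidimos [2] on block preconditioning of $M$-matrices, Pu and Wang [1] studied the preconditioners $P_1=I+S_1$ for $A$ and $P_2=I+S_2$ for $\langle A\rangle$. For each $i$ one chooses a real number $\alpha_i$ and an index $k=k(i)\ne i$, and sets
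$$(S_1)_{ik}=-\alpha_iA_{ii}^{-1}A_{ik},\qquad (S_2)_{ik}=|\alpha_i|\langle A_{ii}\rangle^{-1}|A_{ik}|. \tag{3}$$
All other blocks of $S_1$ and $S_2$ are zero. Let $e$ be the vector of ones, with blocks $e_i$, and put
$$s_i=\big\|\langle A_{ii}\rangle^{-1}|A_{ik}|e_k\big\|_\infty,\qquad \gamma=2\big\|\langle A\rangle^{-1}\big\|_\infty-1,\qquad h_i=\frac1{\gamma s_i}, \tag{4}$$
with $h_i=\infty$ if $s_i=0$. The main theorem of [1], Theorem 14, assumes that
$$A\text{ is an }H\text{-matrix with unit diagonal},\qquad 0<\omega\le1,\qquad |\alpha_i|<h_i\quad(1\le i\le m), \tag{5}$$
and asserts that
$$\rho_\omega(P_1A)\le\rho_\omega(\langle P_1A\rangle)\le\rho_\omega(P_2\langle A\rangle)\le\rho_\omega(\langle A\rangle)<1. \tag{6}$$

**This assertion is false, so it cannot be proved at its stated strength.** In Example 8, a $2\times2$ matrix satisfies (5), and the four radii are $25/49$, $25/49$, $25/121$ and $1/25$. We prove the following instead.

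* Under (5) alone, the first and last inequalities of (6) hold, and all four radii are less than $1$ (Theorem 4).
* For an $H$-matrix and $0<\omega\le1$, all of (6) holds if $\langle P_1A\rangle\ge P_2\langle A\rangle$ (Theorem 5).
* For an $H$-matrix, $0<\omega\le1$ and $0\le\alpha_i\le1$, all of (6) holds if $D=I$. For arbitrary $D$ it holds after a block scaling of the preconditioners (Corollary 7).

Alefeld and Varga [3] proved the convergence of point SSOR for $H$-matrices using regular splittings. The closest comparison results we know are those of Wang and Song [4] and Song [5, Theorem 3.2]. They treat point AOR for an $M$-matrix $A$ and a nonnegative preconditioner $P$ with unit diagonal such that $PA$ is a $Z$-matrix. The proof in [5] uses a Perron vector for irreducible $A$ and a perturbation argument otherwise. The argument of [1] uses several SSOR splittings and a comparison theorem of Neumann and Plemmons.

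Our proof follows one block update at a time, and needs no theory of splittings, Perron vectors or irreducibility. Its ingredients are known. Products of local updates are standard in the theory of multiplicative Schwarz methods for $M$-matrices [6], and decreasing sequences of supersolutions are classical [7, Chapter 13]. The contribution here is to combine them in one statement, Lemma 3, which yields every inequality above.

## 2. Preliminaries

Inequalities between vectors or matrices are entrywise, and $x_i$ denotes the $i$th block of a vector $x$. A *$Z$-matrix* is a real matrix with nonpositive off-diagonal entries. An *$M$-matrix* is a nonsingular $Z$-matrix with nonnegative inverse. We call $X$ an *$H$-matrix* if $\langle X\rangle$ is an $M$-matrix. The following textbook fact is the only result on these classes that we quote.

**Lemma 1** (see [8, Chapter 6]). *A $Z$-matrix $Y$ is an $M$-matrix if and only if $Yr>0$ for some $r>0$. In that case its principal submatrices are $M$-matrices; in particular, $\langle Y\rangle=Y$.*

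The triangle inequality gives
$$\langle X\rangle|x|\le|Xx|,\qquad \langle X+E\rangle\ge\langle X\rangle-|E|. \tag{7}$$
For an $H$-matrix $X$, the first inequality yields $|x|\le\langle X\rangle^{-1}|Xx|$. Hence $X$ is nonsingular and $|X^{-1}|\le\langle X\rangle^{-1}$, which is Ostrowski's inequality [9]. In particular, $|S_1|\le S_2$ when $A$ is an $H$-matrix.

For $X$ with nonsingular diagonal blocks, let $G_i(X)$ be the linear map that replaces the block $x_i$ of a vector $x$ by
$$x_i-X_{ii}^{-1}(Xx)_i=-X_{ii}^{-1}\sum_{j\ne i}X_{ij}x_j \tag{8}$$
and keeps the other blocks. Put $R_i(X)=(1-\omega)I+\omega G_i(X)$.

**Lemma 2.** *With $R_i=R_i(X)$, we have $\mathscr L_\omega(X)=R_1\cdots R_m\,R_m\cdots R_1$.*

*Proof.* Write $X=D-L-U$. The vector $z=R_m\cdots R_1x$ satisfies $Dz=(1-\omega)Dx+\omega(Lz+Ux)$. Thus
$$R_m\cdots R_1=(D-\omega L)^{-1}\big((1-\omega)D+\omega U\big).$$
Exchanging $L$ and $U$ gives $R_1\cdots R_m$. The product of the two is (2), because $(I-\omega D^{-1}L)^{-1}$ commutes with $(1-\omega)I+\omega D^{-1}L$. □

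**Lemma 3.** *Let $Y$ be an $M$-matrix, and suppose that $\langle X\rangle\ge PY$ for some $P\ge0$ with no zero row. Then $X$ is an $H$-matrix and*
$$\rho_\omega(X)\le\rho_\omega(Y)<1\qquad(0<\omega\le1).$$

*Proof.* Let $r=Y^{-1}e>0$. Since $\langle X\rangle r\ge Pe>0$, Lemma 1 shows that $\langle X\rangle$, all $\langle X_{ii}\rangle$ and all $Y_{ii}$ are $M$-matrices.

We claim that each map $(x,y)\mapsto(R_i(X)x,\,R_i(Y)y)$ preserves the convex set
$$\mathcal C=\{(x,y)\in\mathbb C^n\times\mathbb R^n:\ |x|\le y,\ \ Yy\ge0\}.$$
By convexity it suffices to consider $x'=G_i(X)x$ and $y'=G_i(Y)y$. Passing from $y$ to $y'$ lowers $y_i$ by $Y_{ii}^{-1}(Yy)_i\ge0$. This makes block $i$ of $Yy$ zero, and it cannot lower the other blocks, since $Y$ is a $Z$-matrix. Hence $Yy'\ge0$, so $y'\ge0$ and $\langle X\rangle y'\ge PYy'\ge0$. Block $i$ of the last inequality, together with (8) and (7), gives
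$$\langle X_{ii}\rangle y_i'\ \ge\ \sum_{j\ne i}|X_{ij}|y_j\ \ge\ |X_{ii}x_i'|\ \ge\ \langle X_{ii}\rangle|x_i'|.$$
Multiplying by $\langle X_{ii}\rangle^{-1}\ge0$ gives $|x_i'|\le y_i'$, which proves the claim.

Now let $\mathscr L_\omega(X)x=\lambda x$, with $x$ scaled so that $|x|\le r$ and equality holds in some entry. Then $(x,r)\in\mathcal C$, so by Lemma 2
$$|\lambda|^\nu|x|\le\mathscr L_\omega(Y)^\nu r\qquad(\nu\ge1). \tag{9}$$
Taking norms and $\nu$th roots, and letting $\nu\to\infty$, gives $|\lambda|\le\rho_\omega(Y)$.

Finally, follow the steps $R_i(Y)$ starting from $y=r$. No step raises $y$. Until block $i$ is first updated we have $(Yy)_i\ge e_i$, so that update lowers $y_i$ by at least $\omega Y_{ii}^{-1}e_i>0$. Therefore $\mathscr L_\omega(Y)r<r$. Now (9), with $X=Y$, $P=I$ and $\nu=1$, gives $\rho_\omega(Y)<1$. □

## 3. Convergence Results

The next theorem uses exactly the original hypotheses. The test vector $r$ and the use of the unit diagonal come from the proof of [1, Theorem 8].

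**Theorem 4.** *Assume (5). Then $W=\langle A\rangle-S_2|A|$ is an $M$-matrix, and $P_1A$ and $P_2\langle A\rangle$ are $H$-matrices. Moreover,*
$$\rho_\omega(P_1A)\le\rho_\omega(\langle P_1A\rangle),$$
*and each of the four radii in (6) is at most $\rho_\omega(W)<1$.*

*Proof.* Let $r=\langle A\rangle^{-1}e>0$. The unit diagonal gives $|A|=2I-\langle A\rangle$, so $0<|A|r=2r-e\le\gamma e$. Consequently
$$(Wr)_i\ge e_i-\gamma(S_2e)_i\ge(1-\gamma|\alpha_i|s_i)\,e_i>0,$$
and the $Z$-matrix $W$ is an $M$-matrix.

By (7) and $|S_1|\le S_2$, each of the four matrices $X$ in (6) satisfies $\langle X\rangle\ge W$. Apply Lemma 3 with $Y=W$ and $P=I$. Then apply it with $X=P_1A$, $Y=\langle P_1A\rangle$ and $P=I$. □

## 4. Comparison Results of Spectral Radius

We state the comparison for a general pair of preconditioners, since the proof is the same.

**Theorem 5.** *Let $A$ be an $H$-matrix and $0<\omega\le1$. Let $Q_1$ and $Q_2$ be $n\times n$ matrices such that $Q_2\ge0$ has no zero row and*
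$$\langle Q_1A\rangle\ge Q_2\langle A\rangle. \tag{10}$$
*Then*
$$\rho_\omega(Q_1A)\le\rho_\omega(\langle Q_1A\rangle)\le\rho_\omega(Q_2\langle A\rangle)\le\rho_\omega(\langle A\rangle)<1. \tag{11}$$
*In particular, (6) holds if $\langle P_1A\rangle\ge P_2\langle A\rangle$.*

*Proof.* By (10), both $\langle Q_1A\rangle$ and $Q_2\langle A\rangle$ are $Z$-matrices. Both map $\langle A\rangle^{-1}e>0$ to a positive vector, so both are $M$-matrices. Apply Lemma 3 with $(X,Y,P)$ equal in turn to
$$(Q_1A,\ \langle Q_1A\rangle,\ I),\qquad(\langle Q_1A\rangle,\ Q_2\langle A\rangle,\ I),\qquad(Q_2\langle A\rangle,\ \langle A\rangle,\ Q_2).\qquad\square$$

**Remark 6.** For $Q_1=P_1$ and $Q_2=P_2$, inequality (10) follows from the triangle inequality and $|S_1|\le S_2$ in every block except the blocks $(i,k)$ with $k=k(i)$. It is therefore equivalent to
$$\big|A_{ik}-\alpha_iA_{ii}^{-1}A_{ik}A_{kk}\big|\le|A_{ik}|-|\alpha_i|\langle A_{ii}\rangle^{-1}|A_{ik}|\langle A_{kk}\rangle\qquad(1\le i\le m). \tag{12}$$
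If $A$ is an $M$-matrix and all $\alpha_i\ge0$, this says exactly that $P_1A$ is a $Z$-matrix.

The argument of [1] fails at these blocks. Theorem 10 there states that $P_2\langle A\rangle$ is an $M$-matrix, although it need not be a $Z$-matrix. Also, the last step of equation (43) there identifies the off-diagonal blocks of $P_2\langle A\rangle$ with those of $\langle P_1A\rangle$.

**Corollary 7.** *Let $A$ be an $H$-matrix, $0<\omega\le1$, and $0\le\alpha_i\le1$ for all $i$. Then (11) holds with*
$$Q_1=P_1D^{-1},\qquad Q_2=P_2\langle D\rangle^{-1}.$$
*In particular, (6) holds when $D=I$, which includes the point partition of a matrix with unit diagonal.*

*Proof.* Clearly $Q_2\ge0$ has no zero row. Put $J=D^{-1}(L+U)$ and $K=\langle D\rangle^{-1}(|L|+|U|)$, so that $|J|\le K$. The only possibly nonzero blocks of $S_1$ and $S_2$ are $\alpha_iJ_{ik}$ and $\alpha_iK_{ik}$. Since $0\le\alpha_i\le1$, it follows that $|J-S_1|\le K-S_2$. By (7),
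$$\langle Q_1A\rangle=\big\langle I-(J-S_1)-S_1J\big\rangle\ge I-(K-S_2)-S_2K=Q_2\langle A\rangle,$$
and Theorem 5 applies. □

Neither Theorem 5 nor Corollary 7 requires the bounds $|\alpha_i|<h_i$.

## 5. Numerical Examples

All computations below are exact, and $m=2$, so that $k(1)=2$ and $k(2)=1$. By Lemma 2, for $\omega=1$ we have
$$\rho_1(X)=\rho\big(X_{22}^{-1}X_{21}X_{11}^{-1}X_{12}\big). \tag{13}$$

**Example 8** (both middle inequalities of (6) fail). With the point partition, take
$$A=\langle A\rangle=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad0<a<1. \tag{14}$$
Then $s_i=a$ and $\|\langle A\rangle^{-1}\|_\infty=1/(1-a)$, so $h_i=(1-a)/(a(1+a))$. For $a=1/5$ this is $10/3$. Hence (5) holds with $\omega=1$ and $\alpha_1=\alpha_2=-3$. We find
$$P_1A=\langle P_1A\rangle=\frac1{25}\begin{pmatrix}28&-20\\-20&28\end{pmatrix},\qquad P_2\langle A\rangle=\frac1{25}\begin{pmatrix}22&10\\10&22\end{pmatrix}.$$
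For $\alpha_1=\alpha_2=3$, the product $P_1A$ equals the second of these matrices. Formula (13) gives Table 1. Its second row also contradicts [1, Corollary 12].

Table 1: Spectral radii for (14) with $a=1/5$ and $\omega=1$.

| $\alpha_1=\alpha_2$ | $\rho_1(P_1A)$ | $\rho_1(\langle P_1A\rangle)$ | $\rho_1(P_2\langle A\rangle)$ | $\rho_1(\langle A\rangle)$ |
|---|---|---|---|---|
| $-3$ | $25/49$ | $25/49$ | $25/121$ | $1/25$ |
| $3$ | $25/121$ | $25/121$ | $25/121$ | $1/25$ |

**Example 9** (the interval $[0,1]$ cannot be enlarged). Fix a real $t\notin[0,1]$, and take (14) with $(\alpha_1,\alpha_2)=(t,0)$. Here $D=I$, and $|t|<h_1$ for small $a$. For a $2\times2$ matrix $X$, put $\mu(X)=x_{12}x_{21}/(x_{11}x_{22})$. Then
$$\mu(P_1A)=\frac{(1-t)a^2}{1-ta^2}.$$

If $t<0$, formula (13) gives $\rho_1(P_1A)=\mu(P_1A)>a^2=\rho_1(\langle A\rangle)$, so (6) fails.

If $t>1$, fix $0<\omega<1$ and put $q=(1-\omega)^2$. By Lemma 2, $\mathscr L_\omega(X)$ has the same eigenvalues as $R_1^2R_2^2$, and $R_i^2=qI+(1-q)G_i$. Its characteristic polynomial is therefore
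$$\lambda^2-\big(2q+(1-q)^2\mu(X)\big)\lambda+q^2.$$
For $X=P_2\langle A\rangle=P_1A$ and small $a$, the number $\mu(X)$ is negative and close to zero, so the roots are complex conjugates of modulus $q$. For $X=\langle P_1A\rangle$ it is positive, so one root exceeds $q$. The second inequality of (6) fails.

**Example 10** (a unit diagonal cannot replace $D=I$). Let $a=1/5$, $\omega=1$ and $(\alpha_1,\alpha_2)=(t,0)$ with $0<t\le1$. Take
$$A=\left(\begin{array}{cc|c}1&-a&0\\0&1&-a\\\hline-a&0&1\end{array}\right),\qquad\text{so that}\qquad P_1A=\left(\begin{array}{cc|c}1-ta^3&-a&ta^2\\-ta^2&1&-(1-t)a\\\hline-a&0&1\end{array}\right).$$
Again $s_i=a$ and $\|\langle A\rangle^{-1}\|_\infty=1/(1-a)$, so $h_i=10/3$ and (5) holds. However, (13) gives
$$\rho_1(\langle P_1A\rangle)=\frac{a^3}{1-2ta^3}>a^3=\rho_1(\langle A\rangle).$$
Thus (6) fails for every $t\in(0,1]$. For general diagonal blocks, small positive parameters are not enough, and some further condition or modification is needed, such as (12) or the scaling in Corollary 7.
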